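\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mb}{\bar m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\image}{image}

\begin{document}
\begin{frontmatter}

\title{Distributed Optimization under Edge Agreements with Arbitrary Switching: Persistent Edges Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu and Mou gave a continuous-time algorithm that minimizes a sum of strictly convex costs under edge agreements, provided the graph is fixed and the agreements are linearly independent. This paper solves the problem for possibly dependent agreements on links that may switch arbitrarily, stay down for unbounded periods, or fail permanently. The proposed update uses local gradients and the residuals of active edges, and exchanges no multipliers. It converges whenever the agreements on edges of infinite total weight imply all the others, and this condition is necessary for the update. For general strictly convex costs, each agent needs an upper bound on the norm of its own optimal state. No bound is needed for strongly convex costs, or for arbitrary convex costs on a fixed graph. Robustness to inconsistent agreements and a geometric rate are also proved, both uniformly over the switching signal.
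\end{abstract}

\end{frontmatter}

\section{Introduction}

Most distributed optimization algorithms for multi-agent systems couple the agents through consensus. Tasks such as formation control call for a looser coupling, in which two neighbors constrain only a linear function of their relative state. These constraints are called \emph{edge agreements} \cite{rai,lumou}, and they are closely related to the sheaf constraints of \cite{hansen}. The main theorem of Lu and Mou \cite[Theorem 1]{lumou} states that a saddle-point flow minimizes a sum of strictly convex $C^1$ costs under edge agreements. It assumes a fixed graph that is well-configured, which means that the agreements are linearly independent. The fixed-graph case is now well understood. For flows of this type, \cite{ozaslan} proves convergence for smooth convex costs and exponential convergence for smooth strongly convex costs, with no rank condition; see also \cite{cherukuri}. Time-varying networks are left as future work in \cite{lumou}.

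For consensus constraints, two lines of work on time-varying networks are closest to this paper. The first uses gradients and bounds the time the network takes to become jointly connected. It includes gradient tracking \cite{nedic} and the proportional-integral flow of \cite{kia}, which \cite{li} extends to uniformly jointly connected balanced digraphs. These switching results assume strongly convex costs. The second line only asks that the links used infinitely often form a connected graph, but it solves a subproblem exactly at each step. The gossip methods of \cite{gossip} invert derivatives of scalar strictly convex costs, each of which must have a minimizer. The dual method of \cite{wu} minimizes strongly convex local Lagrangians. Likewise, the method of \cite{bb} visits general convex constraints in arbitrary order by exact Bregman projections.

This paper combines a gradient flow with the weaker connectivity requirement, for general edge agreements and without strong convexity or Lipschitz gradients. To our knowledge, no such result was available. The contributions are the following.
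\begin{itemize}
\item Theorem \ref{th:main} proves convergence under an exact condition on the links, for every cost allowed in \cite{lumou}. On a fixed graph it gives the conclusion of \cite[Theorem 1]{lumou} for the new update, without strict convexity or well-configuration.
\item Theorem \ref{th:robust} shows that small inconsistencies in the agreements cause small asymptotic errors, uniformly over the switching signal.
\item Theorem \ref{th:rate} gives, for smooth strongly convex costs, a geometric rate in the number of times the network becomes jointly spanning, however long each of them takes.
\end{itemize}

There are two difficulties. A gradient flow follows the minimizer of the Lagrangian with a lag, and strict convexity gives no summable bound on that lag. Moreover, one group of edges may act on the resulting errors for an arbitrarily long time before another edge acts at all. Since the edge matrices may be singular, the convex-hull arguments of consensus theory are not available. The proof instead uses a Lyapunov function that is a maximum of shifted partial dual functions, one for each set of edges. This construction is inspired by Meshulam's theorem that Euclidean projections onto finitely many affine subspaces stay bounded in any order \cite{meshulam}; see \cite{bt,reem} for recent extensions of that theorem.

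Section \ref{sec:problem} states the problem, and Section \ref{sec:prelim} collects the assumptions. Section \ref{sec:main} contains the algorithm and its analysis. Section \ref{sec:ex} treats a formation example and gives counterexamples that delimit Theorem \ref{th:main}.

\textbf{\emph{Notations.}} A prime denotes transposition of a matrix, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{col}\{\cdot\}$ stacks vectors. Write $(a)_+=\max\{a,0\}$ and $D_f(u,v)=f(u)-f(v)-\ip{\nabla f(v)}{u-v}$. Differential equations and inequalities hold for almost every time.

\section{Problem Formulation}\label{sec:problem}

Let $\mathbb G=\{\mathcal V,\E\}$ be an undirected graph with $m$ agents, $\mb\ge1$ edges, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Agent $i$ controls $x_i\in\R^n$ and has a private convex $C^1$ cost $f_i:\R^n\to\R$. With $x=\mathrm{col}\{x_1,\dots,x_m\}$, the agents must solve
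\begin{equation}\label{eq:problem}
\min_x\ f(x)\triangleq\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad A_{ij}(x_i-x_j)=b_{ij},\quad (i,j)\in\E,
\end{equation}
where each $A_{ij}$ is nonzero and has full row rank.

Each edge carries a measurable weight $a_{ij}:[0,\infty)\to[0,1]$, which the agents do not choose. Agent $i$ observes $a_{ij}(t)$, and observes $A_{ij}(x_i-x_j)-b_{ij}$ only when $a_{ij}(t)>0$. It receives no other information from agent $j$. The \textbf{problem of interest} is to drive $x(t)$ to a solution of \eqref{eq:problem} under these restrictions.

\begin{remark}
In \cite{lumou} one has $a_{ij}\equiv1$, and neighbors also exchange multipliers. Inserting weights into that algorithm does not solve the present problem. While all links are down it reduces to $\dot x=-\nabla f(x)$. If such outages recur with unit length, it cannot converge to a point where $\nabla f\ne0$.
\end{remark}

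\section{Preliminary Results}\label{sec:prelim}

\begin{assumption}[\textbf{Existence}]\label{as:exist}
Problem \eqref{eq:problem} has a solution $x^*$.
\end{assumption}

\begin{assumption}[\textbf{Consistency}]\label{as:cons}
On every edge, $A_{ij}=A_{ji}$, $b_{ij}=-b_{ji}$ and $a_{ij}=a_{ji}$.
\end{assumption}

These two assumptions are in force throughout. Define
\[
P_{ij}=A_{ij}'(A_{ij}A_{ij}')^{-1}A_{ij},\qquad
r_{ij}=A_{ij}'(A_{ij}A_{ij}')^{-1}\big(A_{ij}(x_i-x_j)-b_{ij}\big).
\]
Orient each edge $e=(i,j)$, and let $B_ex=P_{ij}(x_i-x_j)$. Then $r_e=B_e(x-x^*)$ and $\|B_e\|\le\sqrt2$. Also $\sum_e\|B_ex\|^2\le2\Delta\|x\|^2$, so that
\begin{equation}\label{eq:B}
\Big\|\sum_eB_e'u_e\Big\|^2\le2\Delta\sum_e\|u_e\|^2 .
\end{equation}
For $S\subseteq\E$ let $M_S=\bigcap_{e\in S}\ker B_e$, with $M_\emptyset=\R^{mn}$, and let $U=M_\E^\perp$. Call $S$ \emph{spanning} if $M_S=M_\E$, that is, if the agreements on $S$ imply all the others.

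\begin{assumption}[\textbf{Persistence}]\label{as:pers}
The set $\E_\infty=\{e:\int_0^\infty a_e\,dt=\infty\}$ of persistent edges is spanning.
\end{assumption}

No dwell time or connectivity window is imposed, and the agents do not know $\E_\infty$. If $\mathbb G$ is connected and every $A_{ij}=I_n$, the assumption says that $\{\mathcal V,\E_\infty\}$ is connected, a condition familiar from averaging \cite{ht}. For singular $P_{ij}$ it depends on the matrices as well as on the graph.

A function $f$ is said to have \emph{quadratic tails} if there are $\alpha,\beta>0$ and $\gamma\ge0$ with
\begin{equation}\label{eq:tails}
\tfrac\alpha2\|u-v\|^2-\gamma\le D_f(u,v)\le\tfrac\beta2\|u-v\|^2+\gamma\quad\text{for all }u,v.
\end{equation}
Strongly convex functions with Lipschitz gradient satisfy \eqref{eq:tails} with $\gamma=0$. For $\gamma>0$ the condition only concerns large distances, and each agent can enforce it privately with a perspective function \cite{rock}. Given $R_i>0$, let $d_i(u)=(\|u\|-R_i)_+$ and $\nu_i=(1+d_i^2)^{1/2}$. Choose $L_i\ge\max_{\|v\|\le R_i+1}\{\ip{\nabla f_i(v)}{v}-f_i(v)\}$, and set
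\begin{equation}\label{eq:hat}
\hat f_i(u)=\nu_i(u)\Big(f_i\big(u/\nu_i(u)\big)+L_i\Big)-L_i+\tfrac12d_i(u)^2 .
\end{equation}

\begin{lemma}\label{le:hat}
Suppose that every $f_i$ is strictly convex and $R_i\ge\|x_i^*\|$. Then $\hat f=\sum_i\hat f_i$ is $C^1$, is strictly convex and has quadratic tails. Its minimizer under the edge agreements is $x^*$.
\end{lemma}

\begin{proof}
Drop the index $i$. The function $d^2$ is $C^1$, and $\nu$ is $C^1$, convex and $1$-Lipschitz. Hence $\hat f$ is $C^1$. Since $\|u/\nu(u)\|\le R+1$, convexity of $f$ gives
\[
\nu(u)\big(f(u/\nu(u))+L\big)=\max_{\|v\|\le R+1}\Big\{\ip{\nabla f(v)}{u}+\nu(u)\big(f(v)+L-\ip{\nabla f(v)}{v}\big)\Big\}.
\]
The coefficients of $\nu(u)$ are nonnegative and bounded, so this function is convex and globally Lipschitz. Thus $\hat f$ is convex and $\|\nabla\hat f(u)-u\|\le C$ for some $C$. It follows that $|D_{\hat f}(u,v)-\frac12\|u-v\|^2|\le2C\|u-v\|$, which implies \eqref{eq:tails}.

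Every nondegenerate segment has a nondegenerate subsegment inside the ball $\|u\|\le R$, where $\hat f=f$, or outside it, where $d^2$ has a positive definite Hessian. So $\hat f$ is affine on no segment, and is strictly convex. Finally, $\nabla\hat f=\nabla f$ on the ball, so $x^*$ still satisfies the optimality condition.
\end{proof}

\section{Algorithm and Main Results}\label{sec:main}

\subsection{Proposed Distributed Algorithm}

Agent $i$ stores a vector $\lambda_i\in\R^n$ and one scalar $s_{ij}$ per neighbor. It runs
\begin{equation}\label{eq:alg}
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\lambda_i-\sum_{j\in\mathcal N_i}w_{ij}r_{ij},&
\dot\lambda_i&=\sum_{j\in\mathcal N_i}w_{ij}r_{ij},\\
\dot s_{ij}&=a_{ij}(t)\|r_{ij}\|^2,&
w_{ij}&=\frac{a_{ij}(t)}{1+\ln s_{ij}},
\end{aligned}
\end{equation}
with $x_i(0)$ arbitrary, $\lambda_i(0)=0$ and $s_{ij}(0)=s_{ji}(0)\ge1$. The first line has the proportional-integral form of \cite{kia,li}. The second line lowers the gain of an edge as squared residuals accumulate, in the spirit of adaptive step sizes \cite{duchi}, but only logarithmically. Both ends of an edge compute the same gain from their own observations.

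\begin{theorem}[\textbf{Optimization under Arbitrary Switching}]\label{th:main}
Let Assumptions \ref{as:exist}--\ref{as:pers} hold. For every $x(0)$, the update \eqref{eq:alg} drives $x(t)$ to a solution of \eqref{eq:problem} in each of the following cases.
\begin{enumerate}
\item[(a)] The cost $f$ is strictly convex, and agent $i$ uses $\hat f_i$ in place of $f_i$, with any positive $R_i\ge\|x_i^*\|$.
\item[(b)] The cost $f$ is strongly convex, or is strictly convex with quadratic tails.
\item[(c)] The cost $f$ is convex and the weights are constant in time.
\end{enumerate}
For any strictly convex $f$, every bounded trajectory $x(t)$ converges to $x^*$.

Conversely, if Assumption \ref{as:pers} fails, there are costs $f_i=\frac12\|x_i-p_i\|^2$, a starting time and an initial state for which $x(t)$ does not converge to the solution.
\end{theorem}

\begin{remark}
Since $f$ is separable, it is strictly convex exactly when every $f_i$ is. Thus (a) covers all the costs of \cite[Theorem 1]{lumou}, and (c) contains the whole setting of that theorem. Cases (b) and (c) use no tuning parameter. For constant gains, convergence results of type (c) are known \cite{cherukuri,ozaslan}; here the point is that the adaptation preserves them.
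\end{remark}

For later use, the lemmas below allow $r_{ij}$ in \eqref{eq:alg} to contain a bounded measurable perturbation $\xi_{ij}(t)=-\xi_{ji}(t)\in\image P_{ij}$. Let $\xi(t)=\max_e\|\xi_e(t)\|$, which is zero in Theorem \ref{th:main}. Put
\[
z=x-x^*,\qquad y=-\lambda-\nabla f(x^*),\qquad g(z)=D_f(x^*+z,x^*),\qquad\kappa_e=1+\ln s_e .
\]
Then $g\ge g(0)=0$, and $g$ inherits \eqref{eq:tails} from $f$. The update becomes
\begin{align}
\dot z&=-\nabla g(z)+y+\dot y,\label{eq:z}\\
\dot y&=-\sum_ew_eB_e'r_e,\qquad r_e=B_ez+\xi_e .\label{eq:y}
\end{align}
Optimality gives $\nabla f(x^*)\in U$, so $y(t)\in U$ for all $t$. Carath\'eodory solutions exist locally. Since $\ip{\nabla g(z)}{z}\ge0$ and $w_e\le1$, the derivative of $\|z\|^2+\|y\|^2$ is at most $C(1+\|z\|^2+\|y\|^2)$. Hence every solution extends to $[0,\infty)$.

The proof needs two definitions. In them, and in Lemmas \ref{le:ladder}--\ref{le:bound}, $g$ is assumed to be strictly convex and superlinear, meaning that $g(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Separability is not used.

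\begin{definition}[\textbf{Partial Dual Functions}]
For $S\subseteq\E$, let $h_S(y)=\max_{u\in M_S}\{\ip yu-g(u)\}$, and let $\zeta_S(y)$ be the unique maximizer. Write $h=h_\emptyset$ and $\zeta=\zeta_\emptyset$. The lag of a trajectory is $\delta(t)=\|z(t)-\zeta(y(t))\|$.
\end{definition}

The finite convex function $h_S$ has the single subgradient $\zeta_S(y)$ at each $y$. It is therefore $C^1$ with $\nabla h_S=\zeta_S$ \cite[Theorems 23.5, 25.1 and 25.5]{rock}. The optimality conditions are $\nabla g(\zeta(y))=y$ and $y-\nabla g(\zeta_S(y))\perp M_S$. Consequently,
\begin{equation}\label{eq:h}
h=D_g(0,\zeta),\qquad h-h_S=D_g(\zeta_S,\zeta),\qquad h_S=0\text{ on }U\text{ if $S$ is spanning}.
\end{equation}

\begin{definition}[\textbf{Ladder}]
Numbers $0<c_0<\dots<c_{\mb}$ form a ladder on $Y\subseteq U$ if the following holds at every $y\in Y$, for every $S\subsetneq\E$ and $e\notin S$, with $k=|S|$. Whenever
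\begin{equation}\label{eq:premise}
h-h_S\le c_k\quad\text{and}\quad h_S-h_{S\cup\{e\}}\ge c_{k+1}-2c_k,
\end{equation}
one has
\begin{equation}\label{eq:concl}
\|B_e\zeta_S\|\ge3\sqrt{c_k}+2\|\zeta_S-\zeta\| .
\end{equation}
\end{definition}

In words, if imposing $S$ costs little and then imposing $e$ costs much more, the residual of $e$ at $\zeta_S$ dominates the distance from $\zeta_S$ to $\zeta$.

\begin{lemma}\label{le:ladder}
(i) If $Y\subset U$ is compact, then for every $\varepsilon>0$ there is a ladder on $Y$ with $c_{\mb}=\varepsilon$.

(ii) Under \eqref{eq:tails} there is $K>3$, depending only on $\alpha$, $\beta$ and the matrices $B_e$, such that $c_k=K^kc$ is a ladder on $U$ for every $c>0$ with $c\ge\gamma$.
\end{lemma}

\begin{proof}
(i) Choose the numbers in decreasing order. Given $c_{k+1}$, suppose that no $c_k\in(0,c_{k+1})$ works. Let $c_k\to0$ along a sequence. After passing to a subsequence, the violations have fixed $S$ and $e$, and occur at points converging to some $\bar y\in Y$. At $\bar y$, \eqref{eq:premise} gives $h=h_S$, so $\zeta_S=\zeta$. The failure of \eqref{eq:concl} then gives $B_e\zeta_S=0$, so $h_S=h_{S\cup\{e\}}$. This contradicts $h_S-h_{S\cup\{e\}}\ge c_{k+1}$ at $\bar y$.

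(ii) The kernel of $B_e$ on $M_S$ is $M_{S\cup\{e\}}$. Hence there is $\chi>0$ with $\dist(u,M_{S\cup\{e\}})\le\chi\|B_eu\|$ for all $S$, $e$ and $u\in M_S$. Set
\[
K=3+\tfrac12\beta\chi^2\big(3+4/\sqrt\alpha\big)^2,
\]
and assume \eqref{eq:premise}. By \eqref{eq:tails} and \eqref{eq:h}, $\|\zeta_S-\zeta\|^2\le4c_k/\alpha$. Let $p$ be the projection of $\zeta_S$ onto $M_{S\cup\{e\}}$. Since $p-\zeta_S\in M_S$,
\[
(K-2)c_k\le h_S-h_{S\cup\{e\}}\le g(p)-g(\zeta_S)-\ip{y}{p-\zeta_S}=D_g(p,\zeta_S)\le\tfrac12\beta\chi^2\|B_e\zeta_S\|^2+c_k .
\]
Thus $\|B_e\zeta_S\|\ge(3+4/\sqrt\alpha)\sqrt{c_k}$, and \eqref{eq:concl} follows.
\end{proof}

The next lemma is the central step. It uses only \eqref{eq:y}, and holds for any continuous $z$ and any measurable $w_e\in[0,1]$.

\begin{lemma}\label{le:descent}
Let $(c_k)$ be a ladder on $Y$, and let $0<\omega\le1$. Suppose that $y(t)\in Y$ and $\delta(t)+\xi(t)\le\sqrt{c_0}$ on $[t_0,t_1]$. Suppose also that $[t_0,t_1]$ contains $\ell\ge0$ non-overlapping intervals $I$ for which $\{e:\int_Iw_e\ge\omega\}$ is spanning. Then
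\begin{equation}\label{eq:descent}
h(y(t_1))\le c_{\mb}+\big(h(y(t_0))-\ell\omega c_0\big)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Define the absolutely continuous functions
\[
\varphi_S(t)=h_S(y(t))+c_{|S|},\qquad W(t)=\max_{S\subseteq\E}\varphi_S(t).
\]
Suppose that $\varphi_S\ge W-c_0$ at some time, and let $e\notin S$. Comparing $\varphi_S$ with $\varphi_\emptyset$ and $\varphi_{S\cup\{e\}}$ gives \eqref{eq:premise}, and hence \eqref{eq:concl}. On the other hand,
\[
\|r_e-B_e\zeta_S\|\le\sqrt2\,\|z-\zeta_S\|+\xi\le2\sqrt{c_0}+2\|\zeta_S-\zeta\| .
\]
Therefore $\ip{B_e\zeta_S}{r_e}\ge\|B_e\zeta_S\|\sqrt{c_0}\ge c_0$. For $e\in S$ one has $B_e\zeta_S=0$. Since $\dot\varphi_S=\ip{\zeta_S}{\dot y}$, this proves
\begin{equation}\label{eq:near}
\varphi_S\ge W-c_0\quad\Longrightarrow\quad\dot\varphi_S\le-c_0\sum_{e\notin S}w_e .
\end{equation}
At almost every time, $\dot W=\dot\varphi_S$ for each maximizing $S$. So $W$ is nonincreasing.

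Let $I=[\tau,\tau']$ be one of the $\ell$ intervals, and put $\Lambda=W(\tau)-\omega c_0$. We claim that $W(\tau')\le\max\{c_{\mb},\Lambda\}$. Suppose not, and let $S$ attain the maximum at $\tau'$. Since $\varphi_S(\tau')>c_{\mb}$, \eqref{eq:h} shows that $S$ is not spanning. Hence some $e\notin S$ has $\int_Iw_e\ge\omega$. On $I$ one has $\Lambda\ge W-c_0$, so \eqref{eq:near} prevents $\varphi_S$ from crossing the level $\Lambda$ upward. As $\varphi_S(\tau')>\Lambda$, it follows that $\varphi_S>\Lambda$ on all of $I$. Integrating \eqref{eq:near} gives $\varphi_S(\tau')\le\varphi_S(\tau)-\omega c_0\le\Lambda$, a contradiction.

Thus $W(t_1)\le\max\{c_{\mb},W(t_0)-\ell\omega c_0\}$. Since $h\le W\le h+c_{\mb}$, this gives \eqref{eq:descent}.
\end{proof}

The role of the adaptive gains is to make $y$ slow. If $s_e$ is bounded, then $\int_0^\infty\|w_er_e\|^2\le\int_0^\infty\dot s_e<\infty$. Otherwise $w_e\le1/\kappa_e\to0$. Hence, along every solution,
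\begin{equation}\label{eq:slow}
\|\dot y(t)\|\le\theta(t)\big(1+\|z(t)\|\big)+\sigma(t),\qquad\text{where }\theta(t)\downarrow0\text{ and }\sigma\in L^2(0,\infty).
\end{equation}

\begin{lemma}\label{le:track}
Let Assumption \ref{as:pers} hold and let $z$ be bounded. Then $y$ is bounded and $\delta(t)\to0$. If $(c_k)$ is a ladder on a set containing $y(t)$ for all large $t$, and $\limsup\xi(t)<\sqrt{c_0}$, then $\limsup h(y(t))\le c_{\mb}$.
\end{lemma}

\begin{proof}
By \eqref{eq:z}, $\frac d{dt}(z-y)=-(z-y)+z-\nabla g(z)$, so $y$ is bounded. Let $Z$ be a closed ball containing all $z(t)$ and $\zeta(y(t))$, and fix $\varepsilon>0$. By strict convexity and compactness, there is $\eta>0$ such that
\[
\ip{\nabla g(p)-\nabla g(q)}{p-q}\ge\eta\|p-q\|\quad\text{for }p,q\in Z\text{ with }\|p-q\|\ge\varepsilon .
\]
Put $T=\operatorname{diam}(Z)/\eta$. For $t\ge T$, let $v=\int_{t-T}^t\|\dot y\|$ and $u(\tau)=z(\tau)-\zeta(y(t))$. On $[t-T,t]$, \eqref{eq:z} gives
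\[
\tfrac d{d\tau}\|u\|\le-\eta+v+\|\dot y\|\quad\text{whenever }\|u\|>\varepsilon .
\]
Integrate from the last time at which $\|u\|\le\varepsilon$, or from $t-T$ if there is none. In both cases $\delta(t)\le\varepsilon+(T+1)v$. By \eqref{eq:slow}, $v\to0$ as $t\to\infty$. Hence $\delta(t)\to0$.

Let $\tau_e(t)=\int_0^ta_e$. The residuals are bounded, so $s_e\le C(1+\tau_e)$ for some $C\ge1$. For $e\in\E_\infty$ this yields
\[
\int_0^\infty w_e\,dt\ge\int_0^\infty\frac{d\tau}{1+\ln(C(1+\tau))}=\infty .
\]
Lemma \ref{le:descent} therefore applies with a fixed large $t_0$, with $\omega=1$, and with $\ell\to\infty$ as $t_1\to\infty$.
\end{proof}

\begin{lemma}\label{le:bound}
Under \eqref{eq:tails}, $z$ is bounded for all weights and all bounded perturbations.
\end{lemma}

\begin{proof}
We may assume $\gamma>0$. Fix $t_0$, and let $\bar z(t)$ and $\bar\delta(t)$ be the maxima of $\|z\|$ and $\delta$ on $[t_0,t]$. Apply Lemma \ref{le:descent} with $\ell=0$ to the ladder of Lemma \ref{le:ladder}(ii) with $c=\gamma+(\bar\delta(t)+\sup\xi)^2$. On $[t_0,t]$ it gives
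\[
\tfrac\alpha2\|\zeta(y)\|^2-\gamma\le h(y)\le h(y(t_0))+K^{\mb}c .
\]
Hence, with $C_0$ independent of $t$,
\begin{equation}\label{eq:gain1}
\bar z(t)\le C_0+C_1\bar\delta(t),\qquad C_1=1+\sqrt{2K^{\mb}/\alpha}.
\end{equation}

Next let $\rho=\sqrt{2\gamma/\alpha}$. Adding the lower bounds in \eqref{eq:tails} for $(p,q)$ and $(q,p)$ gives
\begin{equation}\label{eq:mono}
\ip{\nabla g(p)-\nabla g(q)}{p-q}\ge\alpha\|p-q\|\big(\|p-q\|-\rho\big)\quad\text{if }\|p-q\|\ge\rho .
\end{equation}
Take $[\tau,\tau']\subseteq[t_0,t]$ of length at most $1$, and let $v=\int_\tau^{\tau'}\|\dot y\|$. By \eqref{eq:z} and \eqref{eq:mono}, the function $b=(\|z-\zeta(y(\tau))\|-\rho)_+$ satisfies $\dot b\le-\alpha b+v+\|\dot y\|$ on this interval. Inequality \eqref{eq:mono} also gives $\|\zeta(y(\tau'))-\zeta(y(\tau))\|\le\rho+v/\alpha$. Therefore
\[
\delta(\tau')\le e^{-\alpha(\tau'-\tau)}\delta(\tau)+2\rho+(2+1/\alpha)v .
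\]
By \eqref{eq:slow}, $v\le\theta(t_0)(1+\bar z(t))+\|\sigma\|_{L^2}$. Iterating over unit intervals gives
\[
\bar\delta(t)\le\delta(t_0)+C_2\big(1+\theta(t_0)(1+\bar z(t))+\|\sigma\|_{L^2}\big),
\]
where $C_2$ depends only on $\alpha$ and $\gamma$. Choose $t_0$ so that $C_1C_2\theta(t_0)\le\frac12$. Substitution into \eqref{eq:gain1} bounds $\bar z(t)$ independently of $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\emph{Step 1: bounded trajectories.} Let $f$ be strictly convex and let $x$ be bounded. Add to $f$ the squared distance to a ball containing $x^*$ and the trajectory. This changes neither of them, and makes $g$ superlinear. Apply Lemmas \ref{le:ladder}(i) and \ref{le:track} on the closure of $\{y(t):t\ge0\}$. They give $\delta\to0$ and $h(y)\to0$. By \eqref{eq:h}, every cluster point $\bar y$ of $y$ has $\zeta(\bar y)=0$. Hence $z\to0$.

Together with Lemma \ref{le:bound}, this proves (b) for quadratic tails. Case (a) then follows from Lemma \ref{le:hat}.

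\emph{Step 2: strongly convex costs.} Let $f$ be $\alpha$-strongly convex. Then $\zeta$ is $1/\alpha$-Lipschitz, and \eqref{eq:z}--\eqref{eq:y} give
\begin{equation}\label{eq:two}
\tfrac d{dt}\tfrac12\delta^2\le-\alpha\delta^2+(1+1/\alpha)\delta\|\dot y\|,\qquad
\tfrac d{dt}h(y)\le-\sum_ew_e\|r_e\|^2+\delta\|\dot y\| .
\end{equation}
Let $J=h(y)+\frac12\delta^2$, which plays the role of the storage function in \cite{li}, and let
\begin{equation}\label{eq:kstar}
\kappa_*=\Delta(2+1/\alpha)^2/\alpha .
\end{equation}
By \eqref{eq:B}, $\|\dot y\|^2\le2\Delta\sum_ew_e\|r_e\|^2/\kappa_e$. Young's inequality and $w_e\|r_e\|^2=\dot s_e/\kappa_e$ then give
\begin{equation}\label{eq:J}
\dot J\le-\frac\alpha2\delta^2-\sum_e\Big(1-\frac{\kappa_*}{\kappa_e}\Big)\frac{\dot s_e}{\kappa_e}.
\end{equation}
Edge $e$ contributes a positive amount only while $s_e<\exp(\kappa_*)$, and that amount is at most $\kappa_*\dot s_e$. So $J$ is bounded. Since
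\begin{equation}\label{eq:zJ}
\|z\|\le\delta+\|\zeta(y)\|\le(1+\alpha^{-1/2})\sqrt{2J},
\end{equation}
Step 1 applies. This completes (b).

\emph{Step 3: constant weights.} In this step, sums and products run over the spanning set $\{e:a_e>0\}$. Since $y(0)\in U$, one can write $y=-\sum_eB_e'\mu_e$ with $\dot\mu_e=w_er_e$. Put
\[
V=\tfrac12\|z\|^2+\sum_e\frac{\kappa_e}{2a_e}\|\mu_e\|^2,\qquad\Pi=\prod_e\kappa_e,\qquad s=\sum_es_e .
\]
In $\dot V$, the terms $\ip zy$ and $\sum_e\ip{\mu_e}{r_e}$ cancel. The terms containing $\dot\kappa_e$ total at most $V\dot\Pi/\Pi$. Using $\ip{\nabla g(z)}z\ge g(z)$, one obtains
\[
\frac d{dt}\frac V\Pi\le-\frac1\Pi\Big(g(z)+\sum_e\frac{\dot s_e}{\kappa_e}\Big)\le-\frac{\dot s}{(1+\ln s)^{\mb+1}} .
\]
Since $V\ge0$ and $\int^\infty(1+\ln s)^{-\mb-1}ds=\infty$, the sum $s$ is bounded. Thus $\Pi$ and $V$ converge, and $z$, $\mu$ and $\dot z$ are bounded. The functions $g(z)$ and $\|r_e\|^2$ are integrable and Lipschitz in time, so they tend to zero.

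It follows that $\nabla g(z)\to0$, $\dot y\to0$ and $Qz\to0$, where $Q$ is the orthogonal projection onto $U$. By \eqref{eq:z}, $Q\dot z=y+o(1)$. Integrating over $[t,t+1]$ shows that $y\to0$.

Let $(\bar z,\bar\mu)$ be a cluster point of $(z,\mu)$. Then $\bar x=x^*+\bar z$ solves \eqref{eq:problem}, $\nabla f(\bar x)=\nabla f(x^*)$, and $\sum_eB_e'\bar\mu_e=0$. The argument can therefore be repeated with $\bar x$ and $\mu-\bar\mu$ in place of $x^*$ and $\mu$. The new function $V$ converges and has zero as a cluster value. Hence $x(t)\to\bar x$, which proves (c).

\emph{Step 4: necessity.} If $\E_\infty$ is not spanning, choose a unit vector $d\in M_{\E_\infty}\cap U$. For a feasible point $x^\circ$, let $p=x^\circ-d$ and $f=\frac12\|x-p\|^2$. Then $x^*=x^\circ$. Choose $t_0$ with $\sum_{e\notin\E_\infty}\int_{t_0}^\infty a_e\le\frac14$, and start from $x(t_0)=p$ and $\lambda(t_0)=0$.

Now $z(t_0)=y(t_0)=-d$ and $\frac d{dt}(z-y)=-(z-y)$, so $z\equiv y$. By \eqref{eq:y}, $\|z\|\le1$ and $|\ip d{\dot z}|\le2\sum_{e\notin\E_\infty}a_e$. Hence $\|z(t)\|\ge\frac12$ for all $t\ge t_0$.
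\end{proof}

\subsection{Inconsistent Agreements and Convergence Rate}

When the agreements are linearly dependent, arbitrarily small errors in the vectors $b_{ij}$ can leave them without a common solution. Such errors, constant or time-varying, are exactly the perturbations $\xi_{ij}$ introduced above.

\begin{theorem}[\textbf{Uniform Robustness}]\label{th:robust}
Let $f$ be strictly convex with quadratic tails, as is the cost $\hat f$ of Lemma \ref{le:hat}. There is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\lim_{\varepsilon\downarrow0}\psi(\varepsilon)=0$ such that
\[
\limsup_{t\to\infty}\|x(t)-x^*\|\le\psi\Big(\limsup_{t\to\infty}\xi(t)\Big)
\]
for all weights satisfying Assumption \ref{as:pers}, all initial states of \eqref{eq:alg} and all bounded perturbations. If $\gamma=0$, one may take $\psi(\varepsilon)=\sqrt{2K^{\mb}/\alpha}\,\varepsilon$.
\end{theorem}

In particular, perturbations that tend to zero do not affect the limit, even if they are not integrable.

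\begin{proof}
Define $\psi(\varepsilon)$ as the supremum of $\limsup\|z\|$ over all these trajectories with $\limsup\xi\le\varepsilon$. For any such trajectory, Lemmas \ref{le:bound}, \ref{le:track} and \ref{le:ladder}(ii) give
\[
\delta\to0,\qquad\limsup h(y)\le K^{\mb}\max\{\gamma,\varepsilon^2\}.
\]
Since $\frac\alpha2\|\zeta\|^2\le h+\gamma$, this proves that $\psi$ is finite and gives the bound for $\gamma=0$.

For $\varepsilon\le1$, all these trajectories eventually stay in $Y_0=\{y\in U:h(y)\le K^{\mb}(\gamma+2)\}$. This set is compact, because $\zeta$ is bounded on it and $y=\nabla g(\zeta(y))$. Fix $\eta>0$. By \eqref{eq:h} and compactness, there is $\eta'>0$ such that $h\le2\eta'$ implies $\|\zeta\|\le\eta$ on $Y_0$. Take a ladder on $Y_0$ with $c_{\mb}=\eta'$. Lemma \ref{le:track} gives $\psi(\varepsilon)\le\eta$ for all $\varepsilon<\min\{1,\sqrt{c_0}\}$.
\end{proof}

Assumption \ref{as:pers} permits arbitrarily long outages, so progress has to be measured by the activity of the links. Call an interval $I$ a \emph{round} if $\{e:\int_Ia_e\ge1\}$ is spanning. Let $N(t)$ be the largest number of non-overlapping rounds in $[0,t]$. Under Assumption \ref{as:pers}, $N(t)\to\infty$.

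\begin{theorem}[\textbf{Geometric Rate per Round}]\label{th:rate}
Let $f$ be $\alpha$-strongly convex with Lipschitz gradient, and let $\xi=0$. Suppose that $1+\ln s_e(0)\ge2\kappa_*$ for all $e$, with $\kappa_*$ as in \eqref{eq:kstar}. Then
\[
\|x(t)-x^*\|\le Cq^{N(t)},
\]
where $C>0$ and $q\in(0,1)$ depend on the problem and the initial state, but not on the weights. In particular, convergence is exponential in $t$ if all intervals of some fixed length are rounds.
\end{theorem}

\begin{proof}
By \eqref{eq:J},
\begin{equation}\label{eq:J2}
\dot J\le-\tfrac\alpha2\delta^2-\tfrac12\sum_ew_e\|r_e\|^2 .
\end{equation}
Hence $\int_0^\infty\dot s_e/(1+\ln s_e)\,dt\le2J(0)$, so $\kappa_e\le\bar\kappa$ for a constant $\bar\kappa$ independent of the weights. Let $C_3=2/\alpha+2\Delta(1+1/\alpha)^2/\alpha$. Choose $\vartheta\in(0,1)$ with $(K^{\mb}+\frac12)C_3\vartheta<1-\vartheta$, and an integer $\ell\ge\bar\kappa/(C_3\vartheta)$.

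We claim that $J(t_1)\le(1-\vartheta)J(t_0)$ whenever $[t_0,t_1]$ contains $\ell+1$ non-overlapping rounds. Suppose not, and write $J_0=J(t_0)>0$. Then \eqref{eq:J2} and \eqref{eq:B} give
\[
\int_{t_0}^{t_1}\delta^2\le2\vartheta J_0/\alpha,\qquad\int_{t_0}^{t_1}\|\dot y\|^2\le4\Delta\vartheta J_0 .
\]
The first round has length at least $1$, so it contains a time $t'$ with $\delta(t')^2\le2\vartheta J_0/\alpha$. By \eqref{eq:two}, $\frac d{dt}\delta^2\le(1+1/\alpha)^2\|\dot y\|^2/(2\alpha)$. Thus $\delta^2\le c\triangleq C_3\vartheta J_0$ on $[t',t_1]$.

Apply Lemma \ref{le:descent} on $[t',t_1]$ with $c_k=K^kc$ and $\omega=1/\bar\kappa$. Since $h(y(t'))\le J_0\le\ell\omega c$, it gives $h(y(t_1))\le K^{\mb}c$. Therefore $J(t_1)\le(K^{\mb}+\frac12)c<(1-\vartheta)J_0$, a contradiction.

It follows that $J(t)\le(1-\vartheta)^{\lfloor N(t)/(\ell+1)\rfloor}J(0)$, and \eqref{eq:zJ} completes the proof.
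\end{proof}

\subsection{Special Case for Edge-Agreement Only}

When there is no cost to minimize, neither multipliers nor adaptation are needed. Consider
\begin{equation}\label{eq:only}
\dot x_i=-\sum_{j\in\mathcal N_i}a_{ij}(t)\,r_{ij},
\end{equation}
with perturbed residuals as above. The following result extends \cite[Corollary 1]{lumou} to switching, dependent and perturbed agreements. It is a continuous-time counterpart of known facts about products of projections \cite{amemiya,meshulam}.

\begin{corollary}[\textbf{Edge-Agreement-Only}]
Let $x^*$ be the projection of $x(0)$ onto the feasible set of \eqref{eq:problem}, and let $\bar\xi=\sup_t\xi(t)$. There are $C>0$ and $q\in(0,1)$, depending only on the matrices $B_e$, such that the solution of \eqref{eq:only} satisfies
\[
\|x(t)-x^*\|\le Cq^{N(t)}\|x(0)-x^*\|+C\bar\xi .
\]
\end{corollary}

\begin{proof}
Take $g=\frac12\|z\|^2$, $y=z\in U$ and $w_e=a_e$. Then \eqref{eq:y} holds, $h=\frac12\|z\|^2$ and $\delta=0$. On an interval $[t_0,t_1]$, write $h_0=h(y(t_0))$ and use the ladder $K^kc$ with $c\downarrow h_0/(2K^{\mb})+\bar\xi^2$. Lemma \ref{le:descent} always gives $h(y(t_1))\le\frac32h_0+K^{\mb}\bar\xi^2$. If the interval contains $\lceil2K^{\mb}\rceil$ non-overlapping rounds, it gives $h(y(t_1))\le\frac12h_0+K^{\mb}\bar\xi^2$. Iterate the second bound, and apply the first to the remaining interval.
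\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Multi-Agent Optimization with Formation Control}

The formation problem in \cite[Section 5.2]{lumou} has four planar agents, $A_{ij}=I_2$, and the edges $(1,2)$, $(2,3)$, $(3,1)$ and $(3,4)$. Relative to $x_1$, the prescribed positions of agents $2,3,4$ are $(0,-3)$, $(2.6,-1.5)$ and $(5.6,-1.5)$. The costs are
\[
\|x_1\|^2,\qquad\|x_2-(2,2)\|^2,\qquad\|x_3+(3,3)\|^2,\qquad e^{x_4[1]}+e^{x_4[2]}.
\]
The agreements on the triangle are linearly dependent, so this graph is not well-configured. The last cost is not strongly convex, has no minimizer, and its gradient is not globally Lipschitz.

The feasible point with $x_1=0$ has total cost below $400$. Hence $\|x_1^*\|<20$, and $R_i=26$ is admissible for all agents. By Theorem \ref{th:main}(a), the agents reach the optimal formation whenever edge $(3,4)$ and at least two edges of the triangle are persistent. The remaining edge may fail permanently, and no two edges ever need to be active together.

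\subsection{Role of the Hypotheses}

Take two scalar agents with the agreement $x_1=x_2$. Let $f_1(u)=\phi(u)-2u$ and $f_2(u)=\phi(u)+2u$, where $\phi$ is even and convex. On solutions with $x_2=-x_1$, the scalars $z=x_1$ and $y=2-\lambda_1$ satisfy
\[
\dot z=-\nabla\phi(z)+y+\dot y,\qquad\dot y=-2wz,\qquad\dot s=4az^2,\qquad y(0)=2 .
\]
In each example below, $a(t)\in\{0,1\}$ and the edge is persistent.

\emph{No fixed gain works for all strongly convex costs.} Let $w=ka/2$ for a fixed $k>0$, and let $\phi=\alpha u^2/2$. First take $\alpha=0$. An active period of length $\tau$ followed by an outage of length $T$ multiplies $\mathrm{col}\{z,y\}$ by
\[
\begin{bmatrix}1&T\\0&1\end{bmatrix}\Phi,\qquad\Phi=\exp\left(\tau\begin{bmatrix}-k&1\\-k&0\end{bmatrix}\right).
\]
For small $\tau>0$ one has $\Phi_{21}\ne0$. The trace $\Phi_{11}+\Phi_{22}+T\Phi_{21}$ then exceeds $2$ in absolute value for large $T$. By continuity this remains true for small $\alpha>0$. The periodic system has an unstable eigenvalue, so some $z(0)$ gives an unbounded solution.

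\emph{The modification \eqref{eq:hat} cannot be omitted in (a).} Let $\phi=\sqrt{1+u^2}$, and suppose that $y=y_0\ge2$ and $s=s_0$ at some time. During an outage $\dot z\ge1$, so $z$ reaches any prescribed large value $Z$. Then activate the edge for a time $1/10$. While $z\in[Z/2,2Z]$, one has $|\dot y|\le4Z$ and $|\dot z|\le1+y_0+4.4Z<5Z$. So $z$ stays in this interval, and at the end
\[
y\le y_0-\frac{Z}{10\,(1+\ln(s_0+2Z^2))}\le-2
\]
if $Z$ is large enough. Repeating this with alternating signs and $Z\to\infty$ gives an unbounded solution.

\emph{Strict convexity cannot be omitted under switching.} Let $\phi=(|u|-1)_+^2$, which has quadratic tails. If $y\ne0$, a long enough outage gives $|z|>1$. Then activate the edge for a time in $[1,2]$ at the end of which $y\ne0$. Such a time exists, since otherwise $y$, and hence $z$, would vanish on an interval. That is impossible, because $\|(\dot z,\dot y)\|\le C\|(z,y)\|$. Repeating these two phases gives $|x_1-x_2|>2$ at arbitrarily late times.

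\section{Conclusion \& Discussion}

Strictly convex optimization under edge agreements can be carried out by a gradient flow under arbitrary switching, using only the residuals of active edges. The exact requirement for the update \eqref{eq:alg} is that the persistent edges imply all agreements. A single Lyapunov construction gives this convergence, robustness to inconsistent agreements, and a geometric rate per round.

The results have three limitations. First, both ends of an edge must see the same weight and opposite residuals, and the multipliers start at zero, whereas the algorithm of \cite{lumou} allows any initial multipliers. Second, Section \ref{sec:ex} shows that the bounds $R_i$ are needed by this update, but not that they are needed by every algorithm with the same observations. Third, the constant $K^{\mb}$ is exponential in the number of edges and has not been optimized. Directed sensing and independent measurement noise at the two ends of an edge are not covered.

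\end{document}
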